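# Checkpointing Is Optimal among All Arithmetic Programs for Reversing a Scalar Polynomial Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the time needed to print $u_p,\dots,u_0$, where $u_i=f(u_{i-1})$, using few registers. Grimm, Pottier and Rostaing-Schmidt found the optimal time $T(r,p)$ for programs whose only operation is $f$. We allow all rational operations and arbitrary constants, in exact arithmetic on an indeterminate input. For $f(x)=x^2$, over any field, the least number of multiplications and divisions with $r+1$ registers is still exactly $T(r,p)$. The same formula holds for every polynomial in one variable of degree $\delta\ge2$ when the instructions are the assignments of degree at most $\delta$. For a fixed rational map in any number of variables, the minimum space-time product is $\Theta(p)$ if the map is birational on its eventual image, and $\Theta(p(\ln p)^2)$ otherwise. For certain maps in several variables, encoding the checkpoints beats storing them by a power of $p$. We give applications to addition machines and to adjoints produced in reverse order.

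**Key-words:** Checkpointing, algebraic complexity, space-time trade-off, degree bound, automatic differentiation

## 1 Introduction

The subject of this article is whether the steps of a loop can be recovered in reverse order more cheaply than by storing some of them and recomputing the rest. The question comes from the reverse mode of automatic differentiation. Griewank [Griewank1992a] and Abbott and Galligo [Abbott1991a] introduced divide and conquer strategies for it. Grimm, Pottier and Rostaing-Schmidt [Grimm1996a] proved these strategies optimal, with a minimum space-time product asymptotic to $p(\ln p)^2/(\ln 4)^2$ for a sequence of length $p$. The schedules are now standard [Griewank2000a], and similar bounds are known for hash chains [Coppersmith2002a] and linked lists [Matias2003a].

These lower bounds concern pebble games: a register holds an element of the sequence, and the only way to compute is to apply $f$. A program that knows $f$ can do more. It can mix several values in one register, or use a later element to decode an earlier one. Such algebraic uses of registers are known to beat pebbling for formulas [BenOr1992a] and for tree evaluation [Cook2024a]. They also beat it for some reversal problems, as Section 3.2 shows.

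The usual methods do not exclude such programs. Pebbling bounds can be transferred to general algorithms when $f$ is a random oracle [Dwork2005a], but this says nothing about an explicit $f$. Classical space-time trade-offs [Tompa1980a, Borodin1982a] count how often an input too large for the memory must be read, whereas our input may be a single number. Strassen's degree bound [Strassen1973a] applies to explicit functions but ignores space, and gives only $p$ for repeated squaring. We know of no earlier superlinear lower bound for reversing an explicit scalar recurrence by unrestricted arithmetic programs.

In Section 2, we prove that the bound of [Grimm1996a] holds without loss for all arithmetic programs, for every polynomial in one variable of degree at least two. In particular, printing
$$x^{2^p},\ x^{2^{p-1}},\ \dots,\ x^2,\ x$$
with $r+1$ registers takes exactly as many multiplications and divisions as optimal checkpointing takes squarings. The proof is a recursive form of the degree bound in which dimension accounts for space. In Section 3, we determine the order of the minimum space-time product for every fixed rational map in several variables. Section 4 treats programs with tests, and Section 5 treats adjoints delivered in reverse order. We end with open questions. Throughout, arithmetic is exact, and roots and transcendental functions are excluded.

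## 2 Optimal Strategy among Arithmetic Programs

### 2.1 Model of Algorithms

Let $k$ be any field. Values lie in an algebraically closed field $\mathbb U$ of infinite transcendence degree over $k$. We write $\log$ for the logarithm in base 2.

**Definition 1** *An arithmetic program with registers $R_1,\dots,R_S$ is a finite sequence of assignments*
$$R_i:=P(R_1,\dots,R_S)/Q(R_1,\dots,R_S), \tag{1}$$
*where $P$ and $Q$ are polynomials over $k$, and of Print instructions. Each Print outputs the contents of $w$ distinct registers. The degree of (1) is $e=\max(\deg P,\,1+\deg Q)$, and its cost is $\log e$. A Print costs nothing.*

Thus affine operations are free, and a multiplication or a division costs at most 1. A lower bound on cost is therefore a lower bound on the number of multiplications and divisions in an ordinary straight-line program.

A *state* is the tuple of register contents. A run is defined when no denominator vanishes. We put $S=w+r$. For $w=1$ this agrees with [Grimm1996a], where the register holding $u_0$ is not counted in $r$. We allow that register to be overwritten.

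We next recall the cost of checkpointing. Let step $i$ have weight $t_i$, and put $L(b,a)=t_{b+1}+\dots+t_a$ for $b\le a$. Set $T(r;a,a)=0$ for $r\ge0$ and $T(0;b,a)=\infty$ for $b<a$. For $r\ge1$ and $b<a$, set
$$T(r;b,a)=\min_{b<q\le a}\big\{L(b,q)+T(r-1;q,a)+T(r;b,q-1)\big\}. \tag{2}$$
This is the time of the best *DC-inversion* of $u_b,\dots,u_a$. Such an inversion computes $u_q$ from $u_b$, reverses $u_q,\dots,u_a$ with one register fewer, and then reverses $u_b,\dots,u_{q-1}$.

For unit weights we write $T(r,p)=T(r;0,p)$. Theorems 2 and 3 of [Grimm1996a] give, for $r\geq 1$,
$$T(r,p)=\sum_{j\ge0}\max\left(0,\ p+1-\binom{r+j}{r}\right), \tag{3}$$
$$\min_r\,(r+1)T(r,p)\sim\frac{p(\ln p)^2}{(\ln4)^2}. \tag{4}$$
By (3), $T(r,p)=\Theta(p^{1+1/r})$ for fixed $r$.

We shall mostly use the time remaining after the first sweep, $G(r;b,a)=T(r;b,a)-L(b,a)$. Equation (2) becomes
$$G(r;b,a)=\min_{b<q\le a}\big\{G(r-1;q,a)+L(b,q-1)+G(r;b,q-1)\big\}. \tag{5}$$
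In particular, $G$ is a nondecreasing function of the weights.

### 2.2 Degrees of Points

Let $F\subset\mathbb U$ be a finitely generated extension of $k$, and let $y$ be a tuple in $\mathbb U$. The polynomials over $F$ that vanish at $y$ form a prime ideal $I(y/F)$, whose zero set in $\mathbb U$ we denote by $V(y/F)$. Let $\dim(y/F)$ be the transcendence degree of $F(y)$ over $F$. Let $\deg(y/F)$ be the degree of the projective closure of the $F$-variety with ideal $I(y/F)$. This is a positive integer, equal to $[F(y):F]$ in dimension zero.

We say that $z$ *specializes* to $y$ over $F$ if $I(z/F)\subseteq I(y/F)$. The specialization is *proper* if the inclusion is strict, which happens exactly when $\dim(z/F)>\dim(y/F)$. We will often use the following remark.

$(*)$ If $z$ specializes to $y$ and $Q(y)\ne0$, then $Q(z)\ne0$, and $(z,P(z)/Q(z))$ specializes to $(y,P(y)/Q(y))$. Here $P$ and $Q$ are polynomials over $F$.

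A point $y$ of a set $E$ is *maximal* in $E$ over $F$ if no point of $E$ specializes properly to $y$. If $E$ is defined by equations over $F$, this says that $V(y/F)$ is an irreducible component of $E$ over $F$. Since dimensions are bounded, every point of $E$ is a specialization of a maximal one.

The next lemma collects standard facts. Part (a) is Bézout's inequality [Heintz1983a, Fulton1984a].

**Lemma 1** *Let $F'\subset\mathbb U$ be a finite extension of $F$.*

*(a) Let $P_1,\dots,P_l$ be polynomials over $F$ of degrees at most $e_1,\dots,e_l$, with all $e_j\ge1$. If $y$ is maximal over $F$ among their common zeros in $V(z/F)\times V(z'/F)$, then*
$$\deg(y/F)\le\deg(z/F)\,\deg(z'/F)\,e_1\cdots e_l.$$

*(b) We have $\deg(y/F')\le\deg(y/F)$. If $F'\subseteq F(y)$, then $\deg(y/F')=\deg(y/F)/[F':F]$.*

*(c) A set defined by equations and inequations over $F$ has the same maximal points over $F$ and over $F'$.*

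**proof** (a) The join of the two projective closures is equidimensional. Its degree, counted with multiplicities, is the product of their degrees. The affine product is a chart of a hyperplane section of this join. Intersect in turn with that hyperplane and with the homogenized $P_j$. A hypersurface of degree at most $e$ either contains a given irreducible variety, or cuts it into components whose degrees add up to at most $e$ times its own. Every component of the final intersection arises in this way.

(b) Let $\tau$ be a new indeterminate. The graded ring $F'[\tau,\tau y]$ is a finite module of rank $[F'(y):F(y)]$ over $F[\tau,\tau y]$. Comparing the leading terms of their Hilbert functions over $F$ gives
$$[F':F]\,\deg(y/F')=[F'(y):F(y)]\,\deg(y/F).$$
Both assertions follow. No separability is needed.

(c) Dimensions over $F$ and $F'$ agree, so a proper specialization over $F'$ is one over $F$. Conversely, let a point $z$ of the set specialize properly to $y$ over $F$. Then $I(y/F')$ contains a prime $\mathfrak p$ minimal over the extension of $I(z/F)$ to $F'$. By flatness, $\mathfrak p$ contracts to $I(z/F)$. A point with ideal $\mathfrak p$ therefore lies in the set, has the dimension of $z$, and specializes properly to $y$ over $F'$. QED.

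Either factor in (a) may be a whole affine space, which has degree 1.

### 2.3 Example

Take $u_i=x^{2^i}$, $w=r=1$, and $K_i=k(u_i)$. When $u_i$ is printed, the other register holds some value $\theta$, which need not belong to the sequence. Since $x$ will be printed later, $K_i(\theta)$ contains $x$. Hence $\theta$ cannot have degree less than $[K_0:K_{i-1}]=2^{i-1}$ over $K_{i-1}$.

Suppose that the program now spends $c$ multiplications and divisions and prints $u_{i-1}$. The printed value is $\Phi(\theta)$ for a rational function $\Phi$ over $K_i$, and $\Phi$ is not constant because $u_{i-1}\notin K_i$. Thus $\theta$ gives an isolated solution of a system over $K_{i-1}$ with $c$ quadratic equations and some linear ones. By Bézout's inequality, its degree is at most $2^c$. So $c\ge i-1$, which is the cost of recomputing $u_{i-1}$ from $x$.

With more registers, one output no longer confines the state to a finite set. We shall consider all runs that produce the right outputs, and find an output that lowers the dimension of this family. That output plays the part of the index $q$ in (2).

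### 2.4 Decomposition of an Arbitrary Program

The lower bound depends only on the fields generated by the outputs. It allows any initial state, so that any amount of precomputation is free.

**Theorem 1** *Suppose that an arithmetic program with $w+r$ registers, started in an arbitrary state, prints the $w$-tuples $v_p,\dots,v_0$ in this order. Let $K_i=k(v_p,\dots,v_i)$, and assume that $\delta_i=[K_{i-1}:K_i]$ is finite and at least 2 for $1\le i\le p$. Then the cost between the first and the last Print is at least $G(r;0,p)$, with weights $t_i=\log\delta_i$. If all $\delta_i\ge\delta\ge2$, this cost is at least $(T(r,p)-p)\log\delta$.*

We fix such a program for the rest of this subsection. Dimensions and specializations are taken over $K_0$. For sets defined over some $K_i$, Lemma 1(c) lets us speak of maximal points without naming the field.

Call *Print $i$* the instruction that outputs $v_i$. For $b\le a$, consider the piece of the program from Print $a$ to Print $b$, and let $c(b,a)$ be its cost. A *trace* of this piece is the record of a run from any state in $\mathbb U^S$. It consists of that state followed by all the values assigned.

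At every moment, each register holds one of the coordinates of the trace. An assignment (1) with new coordinate $Y$ imposes the equation $YQ-P=0$, of degree at most $e$, and the inequation $Q\ne0$. These conditions characterize the traces. We write $\sigma(y)$ for the final state of a trace $y$.

Let $E(b,a)$ be the set of traces in which Print $i$ outputs $v_i$ for all $b\le i\le a$. These additional conditions are linear equations over $K_b$.

All values in a run are rational functions over $k$ of the starting state. Consequently *the dimension of the state never increases along a run*. Moreover, by $(*)$, a point that satisfies the equations of $E(b,a)$ and specializes to a point of $E(b,a)$ belongs to $E(b,a)$.

**Lemma 2** *Let $y$ be maximal in $E(b,a)$, and let $\rho$ be an integer such that $\dim\sigma(y)\ge r-\rho$. Then $\rho\ge0$ and*
$$\log\deg(y/K_b)+G(\rho;b,a)\le c(b,a).$$

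Informally, dimension that survives to the end of the piece occupies registers throughout it, and $\rho$ counts those that remain available.

**proof** The state $\sigma(y)$ has $w$ coordinates in $K_0$. Its dimension is thus at most $r$, and $\rho\ge0$.

We use induction on $a-b$. The set $E(a,a)$ is an affine subspace defined over $K_a$, so its maximal points have degree 1. This settles the case $a=b$.

Let $b<a$. For $b\le j\le a$, let $y^j\in E(j,a)$ be the part of $y$ that ends at Print $j$. Thus $y^b=y$, and $y^a$ is the starting state. The outputs are computed from $y^a$, so
$$K_b\subseteq K_a(y^a). \tag{6}$$
If $y^a$ were maximal in $E(a,a)$, then $K_a(y^a)$ would be purely transcendental over $K_a$. This contradicts (6), since $K_b$ is a proper algebraic extension of $K_a$. On the other hand, $y^b$ is maximal. Hence there is an index $q$, with $b<q\le a$, such that

- $y^q$ is not maximal in $E(q,a)$, and
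- $y^{q-1}$ is maximal in $E(q-1,a)$.

*Step 1: the first part has one register fewer.* Choose a maximal point $z$ of $E(q,a)$ that specializes properly to $y^q$. By $(*)$, the run $z$ can be continued to Print $q-1$, and the resulting trace $z^+$ specializes properly to $y^{q-1}$.

Since $y^{q-1}$ is maximal, $z^+$ is not in $E(q-1,a)$. Its last output must therefore differ from $v_{q-1}$. So some linear equation over $K_0$ holds at $\sigma(y^{q-1})$ and fails at $\sigma(z^+)$, and the specialization between these two states is proper. It follows that
$$\dim\sigma(z)\ \ge\ \dim\sigma(z^+)\ \ge\ \dim\sigma(y^{q-1})+1\ \ge\ \dim\sigma(y)+1\ \ge\ r-(\rho-1).$$
As $a-q<a-b$, the induction hypothesis gives $\rho\ge1$ and
$$\log\deg(z/K_q)+G(\rho-1;q,a)\le c(q,a). \tag{7}$$

*Step 2: one more output.* Let $N$ be the number of assignments between Print $q$ and Print $q-1$. In $V(z/K_{q-1})\times\mathbb U^N$, impose their $N$ equations and the linear equations of Print $q-1$. Call the resulting set $C$.

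The set $C$ contains $y^{q-1}$, and its points satisfy all the equations of $E(q-1,a)$. A point of $C$ that specializes to $y^{q-1}$ thus lies in $E(q-1,a)$. Hence $y^{q-1}$ is maximal in $C$. Lemma 1(a) and the first assertion of Lemma 1(b) give
$$\log\deg(y^{q-1}/K_{q-1})\le\log\deg(z/K_q)+c(q-1,q). \tag{8}$$

*Step 3: the remaining outputs divide the degree.* By (6), $K_b\subseteq K_{q-1}(y^{q-1})$. Also $\log[K_b:K_{q-1}]=L(b,q-1)$. The second assertion of Lemma 1(b) gives
$$\log\deg(y^{q-1}/K_b)=\log\deg(y^{q-1}/K_{q-1})-L(b,q-1). \tag{9}$$

*Step 4: the second part.* Let $y'\in E(b,q-1)$ be the part of $y$ that starts with the state at Print $q-1$. Choose a maximal point $z'$ of $E(b,q-1)$ that specializes to $y'$. Then $\dim\sigma(z')\ge\dim\sigma(y)\ge r-\rho$. As $q-1-b<a-b$, the induction hypothesis gives
$$\log\deg(z'/K_b)+G(\rho;b,q-1)\le c(b,q-1). \tag{10}$$

*Step 5: joining the parts.* In $V(y^{q-1}/K_b)\times V(z'/K_b)$, impose the $S$ linear equations that identify the final state of the first factor with the starting state of the second. Call the resulting set $D$.

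On the linear space defined by these $S$ equations, deleting the repeated state is a linear isomorphism. It preserves degrees, sends $(y^{q-1},y')$ to $y$, and sends every point of $D$ to a solution of the equations of $E(b,a)$. As in Step 2, the maximality of $y$ implies that $(y^{q-1},y')$ is maximal in $D$. By Lemma 1(a),
$$\log\deg(y/K_b)\le\log\deg(y^{q-1}/K_b)+\log\deg(z'/K_b). \tag{11}$$

Adding (7)–(11), we obtain
$$\log\deg(y/K_b)+G(\rho-1;q,a)+L(b,q-1)+G(\rho;b,q-1)\le c(b,a).$$
The conclusion follows from (5). QED.

**proof of Theorem 1** The given run shows that $E(0,p)$ is not empty. Apply Lemma 2 to a maximal point of this set with $\rho=r$, and use the fact that degrees are at least 1. The last assertion follows because $G$ is nondecreasing and homogeneous in the weights. QED.

### 2.5 Optimal Time

Let $u_0$ be a $w$-tuple of independent indeterminates. A program *reverses* $u_0,\dots,u_p$ if it prints $u_p,\dots,u_0$ from the following initial state: the first $w$ registers hold $u_0$, and every other register holds a constant or a coordinate of $u_0$.

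A rational map $f$ of affine $w$-space is *dominant* if its coordinates are algebraically independent. Its *degree* is then $[k(X):k(f(X))]$. For a nonconstant polynomial in one variable, this is the usual degree.

**Theorem 2** *Let $u_i=f_i(u_{i-1})$, where each $f_i$ is a dominant rational map of affine $w$-space over $k$, of degree $\delta_i\ge2$. Every arithmetic program that reverses $u_0,\dots,u_p$ with $w+r$ registers has cost at least $T(r;0,p)$, with weights $t_i=\log\delta_i$. If $w=1$, $r\geq1$ and the $f_i$ are polynomials, a DC-inversion attains this cost.*

**proof** Each $u_i$ has algebraically independent coordinates. Theorem 1 therefore applies with $K_i=k(u_i)$ and the given $\delta_i$. It remains to show that the cost $c_0$ before the first Print is at least $L(0,p)$. This is Strassen's degree bound, which we derive in our notation.

Let $y$ be the actual trace from the start to the first Print. Let $C$ be defined over $K_p$ by the linear conditions that specify the last $r$ registers of the initial state, the equations of the assignments, and the condition that $u_p$ is printed.

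Suppose that $z\in C$ specializes to $y$. By $(*)$, $z$ is a trace, so $k(z)$ is generated by its first $w$ coordinates. This field contains $K_p$, which has transcendence degree $w$. Hence $\dim(z/K_p)=0$, and $y$ is maximal in $C$. Since $K_p(y)=K_0$, Lemma 1(a) gives
$$2^{L(0,p)}=[K_0:K_p]=\deg(y/K_p)\le2^{c_0}.$$

For polynomials in one variable, the assignment $R:=f_i(R')$ costs exactly $t_i$. The best DC-inversion then costs $T(r;0,p)$. QED.

**Corollary 1** *Let $f\in k[x]$ have degree $\delta\ge2$, let $u_i=f(u_{i-1})$, and let $r\ge1$. Consider the programs that reverse $u_0,\dots,u_p$ with $r+1$ registers, using assignments of degree at most $\delta$. The least number of assignments is $T(r,p)$, whether or not affine assignments are counted. For $f(x)=x^2$ and the operations $+,-,\times,/$, the least number of multiplications and divisions is $T(r,p)$.*

**proof** Each assignment costs at most $\log\delta$, and affine ones cost nothing. The total cost is at least $T(r,p)\log\delta$. The best DC-inversion uses $T(r,p)$ applications of $f$ and no other assignment. QED.

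### 2.6 The Space-Time Product

Theorem 2 and (4) give the sharp constant.

**Corollary 2** *Let $f\in k[x]$ have degree $\delta\ge2$. Over all arithmetic programs that reverse its iterates $u_0,\dots,u_p$, the minimum of the number of registers times the cost is asymptotic to*
$$\log\delta\cdot\frac{p(\ln p)^2}{(\ln4)^2}.$$

## 3 Loops with Several Variables

In this section programs are *elementary*. An assignment applies one of $+,-,\times,/$ to registers or constants, and a Print outputs one register. The coordinates of $u_i$ must all be printed before those of $u_{i-1}$, but they need not be in memory together. *Time* is the total number of instructions. Implied constants depend on $f$.

### 3.1 A Dichotomy

Let $f$ be given by $w$ quotients of polynomials in $w$ variables. We assume only that the denominators do not vanish at any iterate $u_i$ of the indeterminate point $u_0$. In particular, $f$ need not be dominant. Put
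$$\delta(f)=[k(u_w):k(u_{w+1})].$$
The proof below shows that the varieties $V(u_i/k)$ are equal for $i\ge w$. We call this variety the *eventual image* of $f$. Then $\delta(f)$ is the degree of $f$ on it, and $\delta(f)=1$ means that $f$ is birational there.

**Theorem 3** *The number $\delta(f)$ is finite. For elementary programs reversing $u_0,\dots,u_p$, the following holds.*

- *If $\delta(f)=1$, then $O(1)$ registers and time $O(p)$ suffice, and the minimum space-time product is $\Theta(p)$.*
- *If $\delta(f)\ge2$, then the minimum space-time product is $\Theta(p(\ln p)^2)$. With a fixed number $S$ of registers, the time is $\Omega(p^{1+1/S})$.*

**proof** The point $u_0$ specializes to $u_1$ over $k$. By $(*)$, each $u_i$ specializes to $u_{i+1}$. The dimensions start at $w$, so for some $m\le w$ the specialization from $u_m$ to $u_{m+1}$ is not proper. It defines a $k$-isomorphism $\varphi:k(u_m)\to k(u_{m+1})$, and induction gives $\varphi(u_i)=u_{i+1}$ for all $i\ge m$.

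The extensions $k(u_i)/k(u_{i+1})$, for $i\ge m$, are therefore isomorphic to one another. They are algebraic and finitely generated, so their common degree $\delta(f)$ is finite.

Suppose that $\delta(f)=1$. Then $u_m=g(u_{m+1})$ for a tuple $g$ of rational expressions. Applying $\varphi$ gives $u_i=g(u_{i+1})$ for all $i\ge m$. We keep $u_0$, advance to $u_p$, return to $u_m$ by means of $g$, and recompute the first $m$ elements from $u_0$. This takes $O(1)$ registers and time $O(p)$. The Prints alone take time at least $p$.

Suppose that $\delta(f)\ge2$ and $p>m$, and consider a program with $S$ registers. Add $w$ registers, copy the printed coordinates into them, and print each $u_i$ as a tuple once it is complete. This does not change the cost. Theorem 1, applied to $u_p,\dots,u_m$ with $r=S$, shows that there are at least $T(S,p-m)-(p-m)$ multiplications and divisions. Counting the Prints as well, the original time is at least $T(S,p-m)$. Both lower bounds follow from (3) and (4).

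For the upper bound, use a DC-inversion with $r=\lceil\log(p+1)\rceil$ stored states. Since $\binom{2r}{r}\ge p+1$, equation (3) gives $T(r,p)\le r(p+1)$. QED.

### 3.2 Checkpoints in a Single Register

A stored state occupies $w$ registers, yet Theorem 2 counts each additional register as a whole checkpoint. This is unavoidable in general. The decoding used below is the one underlying Fiat's batch RSA [Fiat1997a].

**Theorem 4** *Let $f(x_1,\dots,x_w)=(x_1^{e_1},\dots,x_w^{e_w})$, where the $e_j\ge2$ are pairwise coprime. For all $r,p\ge1$, an elementary program with $2w+r+1$ registers reverses $u_0,\dots,u_p$ in time $O(T(r,p))$.*

**proof** Let $h_b$ be the product of the coordinates of $u_b$. We first show that, for $b<q$, the point $u_b=(x_1,\dots,x_w)$ can be recovered from $h_b$ and $u_q=(y_1,\dots,y_w)$ in time $O(q-b)$.

Put $N_i=e_i^{q-b}$, so that $y_i=x_i^{N_i}$. For each $j$, choose $c_j$ with $0<c_j<N_1\cdots N_w$, congruent to 1 modulo $N_j$ and to 0 modulo the other $N_i$. Then
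$$x_j=h_b^{c_j}\Big/\prod_i y_i^{\lfloor c_j/N_i\rfloor}.$$
The exponents have $O(q-b)$ bits. Scan them together from the most significant bit, starting with an accumulator equal to 1. At each position, square the accumulator, then multiply by $h_b$ and divide by the $y_i$ as the bits require. Only the register that receives $x_j$ is modified.

We use two blocks $X,Y$ of $w$ registers and $r+1$ single registers. The procedure below is entered with $X=u_b$, with $h_b$ stored, and with $\rho$ single registers free. It prints $u_a,\dots,u_b$ and returns with $Y=u_b$.

```
Reverse(rho, b, a):
    if a = b
        print X;  Y := X
    else
        let q attain the minimum in (2) for rho registers, unit weights
        advance X to u_q, using Y as work space
        store h_q in a free register
        Reverse(rho-1, q, a)
        release the register holding h_q
        recover u_b in X from h_b and Y = u_q
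        Reverse(rho, b, q-1)
```

Correctness follows by induction. Apart from its recursive calls, a call with $b<a$ takes time $O(q-b)$. There are $p+1$ calls with $a=b$. We store $h_0$ and unroll `Reverse(r,0,p)`. By (2), the time is $O(T(r,p)+p)=O(T(r,p))$. QED.

For example, take $f(x,y)=(x^2,y^3)$ and 20 registers. A DC-inversion storing whole states has room for $u_0$ and nine others, and takes time $\Omega(p^{1+1/9})$. Theorem 4 achieves $O(p^{1+1/15})$, and Theorem 3 gives the lower bound $\Omega(p^{1+1/20})$. Thus the optimality of checkpointing in Corollary 1 does not extend to all polynomial maps in two variables.

## 4 Programs with Tests

Theorem 1 concerns a single run. It therefore does not matter how the instructions of that run were selected.

Consider a machine with $w+r$ real registers and unlimited discrete memory. It acts on its real registers by assignments (1), whose coefficients belong to a fixed countable field $k\subset\mathbb R$. It may select these assignments by means of comparisons, integer parts and random bits, all at no cost.

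**Corollary 3** *Let the maps $f_i$ of Theorem 2 be defined over this field $k$. For all $u_0\in\mathbb R^w$ outside a set of measure zero, every execution of such a machine that starts as in Section 2.5 and prints exactly $u_p,\dots,u_0$ has cost at least $T(r;0,p)$.*

**proof** Outside a set of measure zero, the coordinates of $u_0$ are algebraically independent over $k$. The instructions executed form an arithmetic program over $k$, since loading an integer part into a register is, in that run, the assignment of a constant. Apply Theorem 2 with $\mathbb U=\mathbb C$. QED.

An *addition machine* [Floyd1990a] adds, subtracts, copies and compares integers held in finitely many registers. We assume that the input is read before the first output, and that any constants are kept in registers. Floyd and Knuth asked whether the powers of two in the binary expansion of a number can be written, in some order, in subquadratic time. Jain, Jia, Sabili and Stephan [Jain2023a] answered yes. For the decreasing order, we can exclude linear time.

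**Corollary 4** *An execution of an addition machine with $S\ge2$ registers that writes $2^p,2^{p-1},\dots,1$ in this order performs at least $T(S-1,p)-p$ additions and subtractions. For fixed $S$, this is $\Omega(p^{1+1/(S-1)})$.*

**proof** From the first output on, replace each integer $n$ by $x^n\in\mathbb Q(x)$. Additions and subtractions become multiplications and divisions, and the outputs become $x^{2^p},\dots,x$. Apply Theorem 1 with $w=1$ and $\delta=2$. QED.

## 5 Application to Automatic Differentiation

The reverse mode does not need to output the $u_i$. For a scalar loop $u_i=f(u_{i-1})$, it produces the adjoints
$$\lambda_i=\frac{\partial u_p}{\partial u_i}=f'(u_i)\,f'(u_{i+1})\cdots f'(u_{p-1}),\qquad i=p-1,\dots,0.$$
A program might hope to obtain them without ever forming the $u_i$ in reverse order. The next theorem shows how little this can gain.

**Theorem 5** *Let $f\in k(x)$ have degree $\delta\ge2$ and a nonconstant derivative, let $u_0$ be an indeterminate, and let $r,p\ge1$. An arithmetic program with $r+1$ registers that prints $\lambda_{p-1},\dots,\lambda_0$ in this order, from any initial state, has cost at least*
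$$\big(T(r,p-1)-p+1\big)\log\delta.$$
*If $f$ is a polynomial, checkpointing from $u_0$ with one more register has cost at most $(T(r,p-1)+p)\log\delta$.*

**proof** No $f'(u_j)$ is zero, so
$$K_i:=k(\lambda_{p-1},\dots,\lambda_i)=k\big(f'(u_i),\dots,f'(u_{p-1})\big)\subseteq k(u_i).$$
The index $m_i=[k(u_i):K_i]$ is finite because $f'$ is not constant. The $k$-isomorphism $k(u_i)\to k(u_{i-1})$ that sends $u_i$ to $u_{i-1}$ maps $K_i$ into $K_{i-1}$. Hence $m_{i-1}\le m_i$, and
$$[K_{i-1}:K_i]=\delta\,m_i/m_{i-1}\ge\delta.$$
Theorem 1 gives the lower bound.

For the upper bound, reverse $u_0,\dots,u_{p-1}$ by a DC-inversion and keep an additional register $\Lambda$, initially 1. Replace each Print of a register $R$ by $\Lambda:=\Lambda\,f'(R)$, followed by a Print of $\Lambda$. These $p$ assignments have degree at most $\delta$. QED.

The prescribed order is essential. In increasing order, the scalar adjoints can be obtained in linear time with $O(1)$ registers: compute $\lambda_0$, then use $\lambda_{i+1}=\lambda_i/f'(u_i)$. This is the principle of inverse-forward differentiation [Krylov2024a]. Theorem 5 is thus a bound for the reverse sweep, and not for gradients output in any order.

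## 6 Future Work

In several variables, Theorem 3 gives the order of the space-time product, but not the optimal exponent for a fixed number of registers. We do not know which maps admit short checkpoints as in Theorem 4. The first case is $f(x,y)=(x^2,y^2)$, where the exponents are not coprime.

With square roots, repeated squaring of a positive number is reversed in linear time. It is natural to ask whether a superlinear bound survives the use of radicals when the equation $f(x)=y$ is not solvable by radicals.

Finally, our proof relies on exact arithmetic and on a tower of proper field extensions. It gives no bound for floating-point approximations, or for inputs ranging over a fixed finite field.

## References

[Abbott1991a] J. Abbott and A. Galligo, *Reversing a finite sequence*, preprint, 1991.

[BenOr1992a] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM Journal on Computing, 21 (1992), pp. 54–58.

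[Borodin1982a] A. Borodin and S. Cook, *A time-space tradeoff for sorting on a general sequential model of computation*, SIAM Journal on Computing, 11 (1982), pp. 287–297.

[Cook2024a] J. Cook and I. Mertz, *Tree evaluation is in space $O(\log n\cdot\log\log n)$*, in Proceedings of STOC, 2024.

[Coppersmith2002a] D. Coppersmith and M. Jakobsson, *Almost optimal hash sequence traversal*, in Financial Cryptography, 2002.

[Dwork2005a] C. Dwork, M. Naor, and H. Wee, *Pebbling and proofs of work*, in Proceedings of CRYPTO, 2005.

[Fiat1997a] A. Fiat, *Batch RSA*, Journal of Cryptology, 10 (1997), pp. 75–88.

[Floyd1990a] R. W. Floyd and D. E. Knuth, *Addition machines*, SIAM Journal on Computing, 19 (1990), pp. 329–340.

[Fulton1984a] W. Fulton, *Intersection Theory*, Springer-Verlag, Berlin, 1984.

[Griewank1992a] A. Griewank, *Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation*, Optimization Methods and Software, 1 (1992), pp. 35–54.

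[Griewank2000a] A. Griewank and A. Walther, *Algorithm 799: revolve*, ACM Transactions on Mathematical Software, 26 (2000), pp. 19–45.

[Grimm1996a] J. Grimm, L. Pottier, and N. Rostaing-Schmidt, *Optimal time and minimum space-time product for reversing a certain class of programs*, Rapport de recherche 2794, INRIA, 1996.

[Heintz1983a] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoretical Computer Science, 24 (1983), pp. 239–277.

[Jain2023a] S. Jain, X. Jia, A. F. Sabili, and F. Stephan, *Addition machines, automatic functions and open problems of Floyd and Knuth*, Journal of Computer and System Sciences, 136 (2023), pp. 135–156.

[Krylov2024a] D. Krylov, A. Karamzade, and R. Fox, *Moonwalk: inverse-forward differentiation*, arXiv:2402.14212, 2024.

[Matias2003a] Y. Matias and E. Porat, *Efficient pebbling for list traversal synopses*, arXiv:cs/0306104, 2003.

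[Strassen1973a] V. Strassen, *Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten*, Numerische Mathematik, 20 (1973), pp. 238–251.

[Tompa1980a] M. Tompa, *Time-space tradeoffs for computing functions, using connectivity properties of their circuits*, Journal of Computer and System Sciences, 20 (1980), pp. 118–132.
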